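# Certifying Fast Rates under Unknown Growth in Private Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive private algorithms converge faster when a convex objective grows quickly around its minimizer, but their guarantees involve growth parameters that the analyst does not know. We ask whether a private algorithm can *report* how well it has done. The report must bound the excess loss on every convex Lipschitz problem, and it should shrink at the fast rate whenever the problem has $\kappa$-growth. We give polynomial-time algorithms that do this under pure, approximate and local differential privacy, losing only logarithmic factors against adaptive optimization.

We then show that privacy can make checking a solution as hard as finding one. In the local model this holds for every interactive protocol, even one that is handed the exact minimizer. In the central model there is a computational obstacle. For the empirical loss, the best private certificate is dimension-free, but with $Q$ gradient queries its fast rate is governed by $\sqrt{d/\log Q}/(n\varepsilon)$.

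## 1 Introduction

In stochastic convex optimization (SCO) we observe $\mathcal S=(S_1,\dots,S_n)$, drawn i.i.d. from $P$, and aim to solve
$$\underset{x\in\mathcal X}{\text{minimize}}\quad f(x):=\mathbb E_{S\sim P}[F(x;S)],\tag{1}$$
where the losses are convex and $L$-Lipschitz and $\mathcal X\subset\mathbb R^d$ has diameter $D$. Asi, Levy and Duchi [ALD21] showed that a differentially private (DP) algorithm can exploit an easy objective without being told that it is easy. Suppose that $f(x)-f(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$, and write
$$r(\gamma):=(\gamma/\lambda)^{\frac1{\kappa-1}},\qquad \Phi(\gamma):=\gamma\min\{D,r(\gamma)\}.$$
Their $(\varepsilon,\delta)$-DP algorithm has excess loss of order $\Phi(\gamma)$, with $\gamma\approx L/\sqrt n+L\sqrt d/(n\varepsilon)$.

The algorithm does not use $\lambda$ or the true $\kappa$, but the guarantee does. An analyst who does not know them can quote only the worst-case bound $\gamma D$, and cannot tell whether to collect more data or spend more privacy. We therefore ask:

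> *Can a private optimizer know that its problem was easy?*

We want a point $\hat x$ together with a number $B$ such that $f(\hat x)-f(x^\star)\le B$ with high probability for **every** problem of the form (1). Under growth, $B$ should be of order $\Phi(\gamma)$.

There are reasons to doubt that this is possible. Adaptive estimators often admit no adaptive confidence statements [Low97]. Adding noise and a confidence margin to the empirical optimality gap costs $LD(1/\sqrt n+1/(n\varepsilon))$, however easy the problem is. Moreover, a private algorithm cannot reliably notice $1/\varepsilon$ records that tilt the objective. It must therefore rule out every long, flat direction along which such a tilt could move the minimizer.

Section 3 turns the last observation into a per-dataset characterization of private certificates for the empirical loss. Section 4 answers the question affirmatively for the population loss, and Section 5 gives lower bounds. The table lists $\gamma/L$ up to logarithmic factors.

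| Privacy | Finding a solution | Verifying a given solution | Lower bound for verifying |
|---|---|---|---|
| approximate | $\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}$ | $\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}$ | $\frac{\sqrt{d/\log Q}}{n\varepsilon}$, with $Q$ queries |
| pure | $\frac1{\sqrt n}+\frac{d}{n\varepsilon}$ | $\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}$ | $\frac{\sqrt{d/\log Q}}{n\varepsilon}$, with $Q$ queries |
| local | $\frac{\sqrt d}{\varepsilon\sqrt n}$ | $\frac{\sqrt d}{\varepsilon\sqrt n}$ | $\frac{\sqrt d}{\varepsilon\sqrt n}$, for all protocols |

The last two columns are our results. The central lower bound applies when the fast rate is below $LD/(n\varepsilon)$.

For example, under unknown quadratic growth with $d\le n\varepsilon^2$, we privately certify excess loss $\tilde O(L^2/(\lambda n))$, whereas the direct approach certifies $LD/\sqrt n$. Certificates also let one fix the accuracy in advance and have the *privacy loss* adapt to the function.

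### 1.1 Related work

Fast private rates under growth and related conditions appear in [ALD21, SHW22, ACCD22, MUABG24, XDXXW25]. Those guarantees are conditional on the growth assumption. The closest private work on certificates is by Ligett et al. [LNRWW17], who test the empirical excess loss with noise calibrated to its global sensitivity. We know of no earlier private certificate that improves with unknown growth.

Without privacy, optimality gaps are classically bounded by solving replicated sample problems [MMW99] or by averaging stochastic affine minorants [LNS12]. We build on both ideas. The finite-sample bounds of [LNS12, GJN17] have width of order $n^{-1/2}$. Takatsu and Kuchibhotla [TK25] construct non-private confidence sets for the minimizer, valid in any dimension, whose diameter adapts under M-estimation conditions. Diakonikolas et al. [DGKL26] find computational barriers for adaptive confidence sets in robust statistics. In Gaussian models, testing a convex null hypothesis can be nearly as hard as estimation [BCG18].

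Several of our tools are borrowed:

- Lemma 4 is a form of the shifted inverse mechanism [FDY22, LRSS25], a relative of inverse sensitivity [AD20].
- Taking the extreme of independent replications follows the HulC method [KBW24].
- Correcting a residual with fresh batches is Gross's golfing scheme [Gro11].
- Hiding a needle in a ball is the standard obstruction to approximating radii of convex bodies [BGKKLS01].
- Our information bound for local protocols follows [DJW18, JMNR19].

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $f_{\mathcal S}$ for the empirical loss, and $x^\star$ for a fixed minimizer of $f$. Let $\operatorname{gap}_h(x)=h(x)-\min_{\mathcal X}h$. Our algorithms take an integer $T\ge1$ and work at resolution $\tau=2^{-T}LD$. The notation $\tilde O$ hides factors polynomial in $T$ and $\log(nd/\beta)$, where $\beta\le1/2$ is a failure probability. We assume $\varepsilon\le1$. In Section 4 we take $n$ large enough that $\gamma\le L$, since the rates are otherwise trivial.

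**Assumptions.** The set $\mathcal X$ is compact and convex. A sample may be any convex $L$-Lipschitz function $F(\cdot;s)$ on $\mathbb R^d$. A *query* returns the value and a subgradient of one sample at one point. Running times assume the usual oracle access to $\mathcal X$.

**Assumption 1** ($(\lambda,\kappa)$-growth). For some $\lambda>0$ and $\kappa>1$, we have $f(x)-f(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$ on $\mathcal X$.

We use this assumption only to bound the size of a certificate, never for its validity.

**Definition 1.** An algorithm returning $(\hat x,B)$ is *honest* if $\Pr(\operatorname{gap}_f(\hat x)\le B)\ge1-\beta$ for every $P$. It is *honest for the empirical loss* if the same holds with $f_{\mathcal S}$ for every dataset $\mathcal S$. A *verifier* is the special case in which $\hat x=x$ is given in advance. A confidence ball is honest if, for every $P$, it contains a minimizer with probability at least $1-\beta$.

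**The robust gap.** Our bounds are stated through
$$\omega_h(x;\gamma):=\max_{y\in\mathcal X}\{h(x)-h(y)+\gamma\|y-x\|\},\qquad \Omega_f(\gamma):=\omega_f(x^\star;\gamma).$$
Thus $\omega_h(x;\gamma)$ is the largest gap that $x$ can have after $h$ is tilted by a linear function of slope at most $\gamma$. The triangle inequality and the bound $\gamma\|x-x^\star\|\le\operatorname{gap}_f(x)+\Omega_f(\gamma)$ give
$$\omega_f(x;\gamma)\le2\operatorname{gap}_f(x)+2\Omega_f(\gamma).\tag{2}$$
We always have $\Omega_f(\gamma)\le\gamma D$. Under Assumption 1, maximizing $\gamma t-\lambda t^\kappa/\kappa$ over $t$ gives $\Omega_f(\gamma)\le\Phi(\gamma)$.

**Differential privacy.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathsf A(\mathcal S)\in E)\le e^\varepsilon\Pr(\mathsf A(\mathcal S')\in E)+\delta$ for all events $E$ and all datasets differing in one sample. If $\delta\le\varepsilon/60$ and the datasets differ in at most $\lceil1/\varepsilon\rceil$ samples, group privacy gives
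$$\Pr(\mathsf A(\mathcal S)\in E)\le8\Pr(\mathsf A(\mathcal S')\in E)+1/10.\tag{3}$$

In a *local* protocol, each message depends only on one user's sample and randomness and on the public history. The transcript $\pi$ therefore has a density of the form $\prod_iq_i(\pi;s_i)$. The protocol is $\varepsilon$-locally private if $q_i(\pi;s)\le e^\varepsilon q_i(\pi;s')$ for all $i,\pi,s,s'$. Users may speak many times.

We use three known results.

**Lemma 1** ([Fei06]). If $X_1,\dots,X_N$ are independent and nonnegative with means at most $1$, then $\Pr(\sum X_i<\sum\mathbb EX_i+1)\ge1/13$.

**Lemma 2** (after [DJW18]). There are a constant $C_0\ge1$ and an $\varepsilon$-private randomizer $z\mapsto\hat z$ on $\{z\in\mathbb R^{d+1}:\|z\|\le3L\}$ with $\mathbb E[\hat z\mid z]=z$ and $\|\hat z\|\le C_0L\sqrt d/\varepsilon$. For any random input $z$ and fixed $a$, the variable $\langle a,\hat z-\mathbb E\hat z\rangle$ is sub-Gaussian with parameter $C_0L\|a\|/\varepsilon$.

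To obtain this form, draw $\theta$ from the unit sphere with density $1+\frac{\varepsilon\|z\|}{9L}\operatorname{sign}\langle\theta,z\rangle$ relative to the uniform law, and rescale it to be unbiased. The density is at most $2$, so the sub-Gaussian tails of the uniform law carry over.

**Lemma 3** (private SCO). Let $\mathcal Y\subset\mathcal X$ be closed and convex with diameter at most $2R$. A polynomial-time private algorithm finds $y\in\mathcal Y$ with $f(y)-\min_{\mathcal Y}f\le\rho R$ with probability $1-\beta$, where
$$\rho=L\cdot\tilde O\Big(\tfrac1{\sqrt n}+\tfrac d{n\varepsilon}\Big),\qquad L\cdot\tilde O\Big(\tfrac1{\sqrt n}+\tfrac{\sqrt{d\log(1/\delta)}}{n\varepsilon}\Big),\qquad L\cdot\tilde O\Big(\tfrac{\sqrt d}{\varepsilon\sqrt n}\Big)\tag{4}$$
under pure, approximate and local privacy, respectively.

The first two cases are [ALD21, Propositions 1 and 2]. The third is projected stochastic gradient descent with Lemma 2, combined with Azuma's inequality.

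## 3 Certificates through inverse sensitivity for the empirical loss

Without privacy, $\operatorname{gap}_{f_{\mathcal S}}(x)$ is the value of one convex program. Its global sensitivity, however, is of order $LD/n$. The robust gap behaves better, because changing one sample can be offset by increasing $\gamma$ by $2L/n$. This property is enough for private release.

**Lemma 4.** Let $H=\lceil4\varepsilon^{-1}\log((T+1)/\beta)\rceil$. Let $V_1,\dots,V_H$ be nonnegative statistics with $V_h(\mathcal S')\le V_{h+1}(\mathcal S)$ whenever $\mathcal S,\mathcal S'$ differ in at most one sample. There is an $\varepsilon$-DP mechanism whose output satisfies
$$\min\{V_1,LD\}\le B\le2V_H+2\tau$$
with probability $1-\beta$. It needs only deterministic evaluations of each $V_h$ to within $\tau/(2H)$.

Computing $\omega_{f_{\mathcal S}}$ is a nonconvex problem. It splits into convex problems if we replace the Euclidean norm by a maximum of linear functionals. This gives the following tradeoff, proved in Appendix A.

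**Theorem 1.** Fix $x\in\mathcal X$.

1. For each integer $1\le k\le d$, there is an $\varepsilon$-DP verifier making $5^k\operatorname{poly}(n,d,H,T)$ queries such that, for every $\mathcal S$, with probability $1-\beta$,
$$\operatorname{gap}_{f_{\mathcal S}}(x)\le B\le2\,\omega_{f_{\mathcal S}}\Big(x;\frac{4LH\sqrt{\lceil d/k\rceil}}{n}\Big)+2\tau.$$
2. Let $n\varepsilon\ge4$, $\beta\le1/100$ and $\delta\le\varepsilon/60$. Every $(\varepsilon,\delta)$-DP verifier that is honest for the empirical loss has, on every $\mathcal S$,
$$B\ge\tfrac12\,\omega_{f_{\mathcal S}}\big(x;L/(n\varepsilon)\big)$$
with probability at least $4/5$.

With $k=d$, the two parts match on every dataset, up to constants, the resolution $\tau$ and a logarithmic factor in the slope. Neither bound involves the dimension. With $k=1$, the verifier is efficient and the slope grows by $\sqrt d$. Section 5.2 shows that this whole tradeoff is necessary.

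## 4 Efficient certificates for the population loss

The population loss raises two new difficulties. First, the sample need not inherit the growth of $f$. Second, the usual confidence margin is a slope of $L/\sqrt n$, which the change of norm would inflate to $L\sqrt{d/n}$.

Both of our algorithms average batches with geometric weights. Let
$$J=\lceil\log_2(40\sqrt d)\rceil,\qquad \alpha_j=\frac{2^{-j}}{1-2^{-J}}\quad(1\le j\le J),$$
so that $\sum_j\alpha_j=1$ and $\alpha_J\le1/(20\sqrt d)$.

Suppose that batch $j$, asked for an affine minorant of slope $v_j$, delivers slope $v_j+\xi_j$. To reach a target $u$, we ask for $v_1=u$ and then $v_{j+1}=u-2\xi_j$. Since $2\alpha_{j+1}=\alpha_j$, the errors telescope:
$$\sum_{j=1}^J\alpha_j(v_j+\xi_j)=u+\alpha_J\xi_J.\tag{5}$$
The proofs for this section are in Appendix B.

### 4.1 Central privacy

> **Algorithm 1: Central verifier for $x$**
>
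> 1. Set $k=\lceil13\log(3/\beta)\rceil$, $m=\lfloor n/(kJ)\rfloor$ and $\Delta=2L\sqrt d/m$.
> 2. Form disjoint batches $\mathcal S_{ij}$ of size $m$, for $i\le k$ and $j\le J$. Let $f_i=\sum_j\alpha_jf_{\mathcal S_{ij}}$.
> 3. Let $V_h=\max_{i\le k}\max_{y\in\mathcal X}\{f_i(x)-f_i(y)+h\Delta\|y-x\|_\infty\}$.
> 4. Release $B$ by Lemma 4, with failure probability $\beta/3$.

Each $V_h$ is the maximum of the values of $2dk$ convex programs, so the algorithm runs in polynomial time.

**Theorem 2.** Algorithm 1 is $\varepsilon$-DP. For every $P$ and $x\in\mathcal X$, with probability $1-\beta$,
$$\operatorname{gap}_f(x)\le B\le2\,\omega_f(x;\gamma)+2\tau,\qquad \gamma=L\cdot\tilde O\Big(\frac1{\sqrt n}+\frac{\sqrt d}{n\varepsilon}\Big).$$

*Sketch of the proof.* Validity needs only one of the $k$ weighted losses to err in the favorable direction at $x^\star$. By Lemma 1, a margin of slope $2L/m$ is enough for this. For the size of $B$, identity (5) gives minorants of $f_i$ with nearly prescribed slopes along all $2d$ signed coordinate directions. No uniform convergence is needed.

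### 4.2 Local privacy

A local protocol cannot solve sample problems, so we use noisy tangent planes. Given a radius $R$ and a point $y_t\in\mathcal X_R:=\{y\in\mathcal X:\|y-x\|\le R\}$, a user computes
$$g\in\partial F(y_t;s),\qquad c=F(y_t;s)-F(x;s)-\langle g,y_t-x\rangle\in[-2LR,0].$$
The user applies Lemma 2 to $z=(g,c/R)$. The output defines the affine *report* $\ell_t(y)=\langle\hat z,(y-x,R)\rangle$. Its conditional mean is at most $f(y)-f(x)$, with equality at $y=y_t$.

> **Algorithm 2: Local verifier for $x$**
>
> Set $k=\lceil11\log(2(T+1)/\beta)\rceil$, $m=\lfloor n/((T+1)kJ)\rfloor$ and $\beta'=\beta/(6(T+1)kJ)$. Set $\sigma=\frac{C_0L}{\varepsilon}\sqrt{2\log(1/\beta')/m}$ and $\rho=8\sqrt d\,\sigma$.
>
> For each level $b\in\{2^{-i}LD:0\le i\le T\}$, put $R=b/\rho$ and run $k$ trials. A trial draws $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$, sets $v_1=\rho\theta$, and does the following for $j=1,\dots,J$.
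>
> 1. With $m$ fresh users, run online projected gradient descent on $\mathcal X_R$, started at $x$, with losses $\ell_t(y)-\langle v_j,y-x\rangle$. Let $\bar\ell_j$ be the average report.
> 2. Find $\xi_j$ with $\|\xi_j\|\le4\rho$ such that $\bar\ell_j(y)\ge-3b+\langle v_j+\xi_j,y-x\rangle$ for all $y\in\mathcal X$. If there is none, reject the level.
> 3. Set $v_{j+1}=\rho\theta-2\xi_j$.
>
> Return $B=4b$ for the smallest level not rejected. If all levels are rejected, return $B=2LD$.

Step 2 is a convex feasibility problem, and each user sends one message.

**Theorem 3.** Algorithm 2 is $\varepsilon$-locally private. For every $P$ and $x\in\mathcal X$, with probability $1-\beta$,
$$\omega_f\Big(x;\frac{\gamma}{72\sqrt d}\Big)\le B\le8\,\omega_f(x;\gamma)+4\tau,\qquad\gamma=9\rho=\tilde O\Big(\frac{L\sqrt d}{\varepsilon\sqrt n}\Big).$$

*Sketch of the proof.* The noise in an averaged report has norm of order $\rho$. In the one fixed direction that matters for validity, it is only of order $\rho/\sqrt d$. A random tilt of norm $\rho$ outweighs it there with constant probability.

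### 4.3 Certified optimization with growth

We now run the epoch scheme of [ALD21] on half of the data and verify its output on the other half.

**Corollary 1.** Under each of pure, approximate and local privacy, there is a polynomial-time private algorithm such that, for every $P$, with probability $1-\beta$,
$$\operatorname{gap}_f(\hat x)\le B\le48\,\Omega_f(\gamma)+20\tau,$$
where $\gamma$ has the corresponding order in (4). If Assumption 1 holds with $\kappa\ge\underline\kappa>1$, and $T=\lceil\frac{\underline\kappa}{2(\underline\kappa-1)}\log_2n\rceil+3$, then $B\le68\,\Phi(\gamma)$.

Thus the rates of [ALD21] can be certified with only logarithmic loss. The certificate remains valid if the guess $\underline\kappa$ is wrong, or if $f$ has no growth at all.

**Adaptive privacy loss.** Fix a target accuracy $a$. Run the pure-DP algorithm with doubling values of $\varepsilon$, dividing $\beta$ among the runs, and stop once $B\le a$. With probability $1-\beta$, any point accepted in this way is $a$-accurate, whatever the problem. The ex-post privacy loss [LNRWW17] is at most twice the last $\varepsilon$. Under growth it is
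$$\tilde O\Big(\frac{Ld}{n\lambda^{1/\kappa}a^{1-1/\kappa}}\Big),$$
provided $n$ is large enough that the bound of Corollary 1 reaches $a$ for some $\varepsilon\le1/2$.

**Confidence balls.** The left inequality in Theorem 3 implies $\|x-x^\star\|\le72\sqrt d\,B/\gamma$. In the local model, Corollary 1 therefore gives an honest ball of radius $\tilde O(\sqrt d)\,r(\gamma)$, although the actual error is $O(r(\gamma))$. We show next that this extra factor cannot be removed.

## 5 Lower bounds

In this section $\mathcal X$ is the ball of diameter $D$ centered at $0$. We assume $\kappa>1$, $\lambda D^{\kappa-1}\le L/8$ and $\beta\le1/100$. The algorithm may depend on $\lambda$ and $\kappa$, but it must be honest on all problems.

Every instance on which we bound $B$ from below **has its minimizer at $0$**. The bounds therefore apply to a verifier that is handed the exact solution, and they do not follow from lower bounds for optimization. The proofs are in Appendix C.

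### 5.1 Lower bounds under local privacy

**Theorem 4.** There are universal constants $c,C>0$ such that the following holds for $d\ge C\log(2n)$. Let
$$\gamma=\frac L{320}\min\Big\{1,\frac{\sqrt d}{\varepsilon\sqrt n}\Big\}.$$
For every honest $\varepsilon$-locally private protocol, there is a distribution with $(\lambda,\kappa)$-growth and $x^\star=0$ under which
$$B\ge\Phi(\gamma)/16$$
with probability at least $3/4$. In the same sense, every honest $\varepsilon$-locally private confidence ball has radius at least
$$c\min\Big\{D,\ \sqrt{d/\log(2n)}\;r(\gamma)\Big\}.$$

Both bounds match Section 4 up to logarithmic factors, for every fixed $\kappa>1$. They allow unlimited interaction and computation.

*Sketch of the proof.* Most users hold a loss that grows quickly except along a long list of random directions. The average of these losses grows quickly in every direction. In the alternative, one direction is planted in every list, and a few users tilt the objective along it. The null contains the same tilting users, so detecting them does not help. They also reveal too little for the other users to pick out the planted entry of their lists.

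### 5.2 Query lower bounds under central privacy

**Theorem 5.** Let $n\varepsilon\ge\sqrt d$ and $\delta\le\varepsilon/60$, and suppose that $M:=\sqrt{d/(2\log(10Q))}\ge16$. Consider an $(\varepsilon,\delta)$-DP algorithm that makes at most $Q$ queries and is honest for either the population loss or the empirical loss. There is a loss with $(\lambda,\kappa)$-growth and minimizer $0$ such that, when all samples equal this loss,
$$B\ge\min\Big\{\frac{LD}{160\,n\varepsilon},\ \frac1{\lambda^{1/(\kappa-1)}}\Big(\frac{LM}{160\,n\varepsilon}\Big)^{\frac\kappa{\kappa-1}}\Big\}$$
with probability at least $2/3$.

For verifying an empirical minimizer, both terms are tight up to logarithmic factors once $Q$ exceeds a fixed polynomial. The Laplace mechanism applied to the empirical gap attains the first. Theorem 1 with $k\asymp\log Q$ attains the second.

In particular, when $n\varepsilon$ is large, the dimension-free certificate of Theorem 1 requires exponentially many queries. Privacy is the only source of this hardness, since without it the same task is a single convex program.

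## Discussion

A private optimizer can certify its adaptive rate in all three privacy models. In the local model our certified rates are optimal up to logarithmic factors, in the setting of Theorem 4. In the central model they match the lower bounds of [ALD21] for $\kappa\ge2$. Theorem 5 shows that the $\sqrt d$ in our verifier is necessary for efficient algorithms, for every $\kappa>1$.

Some questions remain open. We have not determined the best central verifier for the *population* loss when computation is unrestricted. Theorem 5 is an oracle bound, so structured losses may admit better efficient certificates. Finally, we have not optimized the logarithmic factors, which matter as $\kappa\to1$.

## A Proofs for Section 3

### A.1 Proof of Lemma 4

Let $\zeta=\tau/H$. Adding $(h-\frac12)\zeta$ to the approximate value of $V_h$ gives $\tilde V_h\in[V_h+(h-1)\zeta,\,V_h+h\zeta]$. These statistics still satisfy $\tilde V_h(\mathcal S')\le\tilde V_{h+1}(\mathcal S)$.

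Let $b_h$ be $\min\{\tilde V_h,LD\}$ rounded up to the grid $\{2^{-i}LD:0\le i\le T\}$. Capping and rounding are monotone, so $b_h(\mathcal S')\le b_{h+1}(\mathcal S)$. Consequently, the score
$$q(b)=\min\big(\#\{h:b_h\le b\},\ \#\{h:b_h\ge b\}\big)$$
has sensitivity $1$. Drawing $B$ from the grid with probability proportional to $e^{\varepsilon q(b)/2}$ is therefore $\varepsilon$-DP.

A median of the $b_h$ has score at least $H/2$, so $\Pr(q(B)=0)\le(T+1)e^{-\varepsilon H/4}\le\beta$. If $q(B)>0$, then $b_1\le B\le b_H\le2V_H+2\tau$. ∎

### A.2 Proof of Theorem 1

*Part 1.* Split the coordinates into $\lceil d/k\rceil$ groups of size at most $k$. Let $A$ be a union of $\frac12$-nets of the unit spheres of these groups, with $|A|\le d\,5^k$. With $\nu=2\sqrt{\lceil d/k\rceil}$, the function $N(z)=\max_{a\in A}\langle a,z\rangle$ satisfies $\|z\|/\nu\le N(z)\le\|z\|$. Define
$$V_h=\max_{y\in\mathcal X}\Big\{f_{\mathcal S}(x)-f_{\mathcal S}(y)+\frac{2L\nu h}{n}N(y-x)\Big\}.$$
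Changing one sample changes $f_{\mathcal S}(x)-f_{\mathcal S}(y)$ by at most $2L\|y-x\|/n\le(2L\nu/n)N(y-x)$, so Lemma 4 applies. We have $V_1\ge\operatorname{gap}_{f_{\mathcal S}}(x)$ and $V_H\le\omega_{f_{\mathcal S}}(x;2L\nu H/n)$. Each $V_h$ requires $|A|$ convex programs, which a deterministic cutting-plane method solves to the required accuracy.

*Part 2.* Let $p=\lceil1/\varepsilon\rceil/n\le1/2$, and let $y$ attain $\omega_{f_{\mathcal S}}(x;pL)$. Replace the $pn$ samples with the smallest values of $F(x;s)-F(y;s)$ by a linear loss of slope $L$ that decreases from $x$ to $y$. The new dataset satisfies
$$\operatorname{gap}_{f_{\mathcal S'}}(x)\ge(1-p)\big(f_{\mathcal S}(x)-f_{\mathcal S}(y)\big)+pL\|y-x\|\ge\tfrac12\,\omega_{f_{\mathcal S}}(x;pL).$$
On $\mathcal S'$, the output is below this value with probability at most $\beta$. By (3), on $\mathcal S$ that probability is at most $8\beta+1/10\le1/5$. ∎

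## B Proofs for Section 4

### B.1 Proof of Theorem 2

We first show that one batch supplies a minorant of roughly any requested slope.

**Lemma 5.** Fix $v\in\mathbb R^d$. Let $\mathcal B$ consist of $m$ i.i.d. samples, and let $\sigma=L(1+\sqrt{2\log(2/\beta')})/\sqrt m$. With probability $1-\beta'$, there is $\xi$ with $\|\xi\|\le\sigma$ such that
$$f_{\mathcal B}(y)-f_{\mathcal B}(x)\ge-\omega_f(x;\|v\|+2\sigma)+\langle v+\xi,y-x\rangle\quad\text{for all }y\in\mathcal X.$$

*Proof.* Let $z$ minimize $f-\langle v,\cdot\rangle$ over $\mathcal X$. Since $\partial f(z)=\mathbb E\,\partial F(z;S)$, there is a selection $g(s)\in\partial F(z;s)$ with $\langle\mathbb Eg-v,y-z\rangle\ge0$ for all $y\in\mathcal X$. Let $\xi$ be the batch average of $g$ minus $\mathbb Eg$.

We have $\mathbb E\|\xi\|\le L/\sqrt m$. McDiarmid's and Hoeffding's inequalities then give, with probability $1-\beta'$,
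$$\|\xi\|\le\sigma,\qquad f_{\mathcal B}(z)-f_{\mathcal B}(x)\ge f(z)-f(x)-\sigma\|z-x\|.$$
By convexity, $f_{\mathcal B}(y)\ge f_{\mathcal B}(z)+\langle v+\xi,y-z\rangle$ on $\mathcal X$. Hence
$$f_{\mathcal B}(y)-f_{\mathcal B}(x)-\langle v+\xi,y-x\rangle\ge f(z)-f(x)-(\|v\|+2\sigma)\|z-x\|.$$
The right side is at least $-\omega_f(x;\|v\|+2\sigma)$. ∎

*Privacy.* Each sample enters one $f_i$, with weight at most $1/m$. Changing it changes $f_i(x)-f_i(y)$ by at most $2L\|y-x\|/m\le\Delta\|y-x\|_\infty$. Thus Lemma 4 applies. It remains to bound $V_1$ from below and $V_H$ from above, each with failure probability $\beta/3$.

*Validity.* Assume $\ell=\|x^\star-x\|>0$, as otherwise the gap is zero. To a sample $s$ in $\mathcal S_{ij}$, associate
$$X_s=\alpha_j\,\frac{F(x^\star;s)-F(x;s)+L\ell}{2L\ell}\in[0,1].$$
For each $i$, Lemma 1 shows that with probability at least $1/13$,
$$f_i(x^\star)-f_i(x)\le f(x^\star)-f(x)+2L\ell/m.$$
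These $k$ events are independent, so one of them occurs except with probability $e^{-k/13}\le\beta/3$. Since $2L\ell/m\le\Delta\|x^\star-x\|_\infty$, we then have $V_1\ge\operatorname{gap}_f(x)$.

*Size.* Take $\beta'=\beta/(6dkJ)$ in Lemma 5, and put $t=H\Delta+\sigma$. Fix $i$ and a signed coordinate vector $a$. Apply Lemma 5 to $\mathcal S_{i1},\dots,\mathcal S_{iJ}$ in turn, with $v_1=ta$ and $v_{j+1}=ta-2\xi_j$. For measurability, take $\xi_j$ to be the admissible vector of least norm.

Each $v_j$ depends only on earlier batches, and $\|v_j\|\le t+2\sigma$. A union bound and (5) show that, with probability $1-\beta/3$, for all $i$, $a$ and $y\in\mathcal X$,
$$f_i(y)-f_i(x)\ge-\omega_f(x;t+4\sigma)+t\langle a,y-x\rangle-\alpha_J\sigma\|y-x\|.$$
Choose $a$ with $\langle a,y-x\rangle=\|y-x\|_\infty$, and use $\alpha_J\|y-x\|\le\|y-x\|_\infty$. This gives $V_H\le\omega_f(x;\gamma)$ for $\gamma=H\Delta+5\sigma$, which has the stated order. ∎

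### B.2 Proof of Theorem 3

Privacy follows from Lemma 2. Note that $\gamma/(72\sqrt d)=\sigma$, and fix a point $y^\circ$ attaining $\omega_f(x;\sigma)$.

By Lemma 2 and Azuma's inequality for sub-Gaussian increments, in any stage each of the following fails with probability at most $\beta'$:
$$\bar\ell_j(y^\circ)\le f(y^\circ)-f(x)+\sigma(R+\|y^\circ-x\|),\tag{6}$$
$$\bar\ell_j(x)\le\sigma R,\tag{7}$$
$$\frac1m\sum_t\ell_t(y_t)\ge\frac1m\sum_t\big(f(y_t)-f(x)\big)-2\sigma R.\tag{8}$$

Call a trial *good* if $\langle\theta,y^\circ-x\rangle\ge\|y^\circ-x\|/(2\sqrt d)$. By symmetry and the Paley–Zygmund inequality, this has probability at least $3/32>1/11$. Hence, with probability $1-\beta$, inequalities (6)–(8) hold in all stages and every level has a good trial. We work on this event.

*Validity.* Suppose level $b$ is not rejected, and consider a good trial. By step 2 and (5),
$$\sum_j\alpha_j\bar\ell_j(y^\circ)\ge-3b+\langle\rho\theta+\alpha_J\xi_J,\,y^\circ-x\rangle\ge-3b+2\sigma\|y^\circ-x\|.$$
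Here we used $\rho/(2\sqrt d)=4\sigma$ and $\alpha_J\|\xi_J\|\le2\sigma$. Comparing with (6) gives $\omega_f(x;\sigma)\le3b+\sigma R\le4b$. The default output $2LD$ is valid because $\sigma\le L$.

*Size.* We show that no level $b\ge\omega_f(x;9\rho)$ is rejected. In each stage, $\|v_j\|\le9\rho\le L$. The online losses therefore have gradients of norm at most $G=2C_0L\sqrt d/\varepsilon$. With step size $R/(G\sqrt m)$, the average regret is at most $GR/\sqrt m\le\rho R=b$.

Let $h(y)=\bar\ell_j(y)-\langle v_j,y-x\rangle$. For $y\in\mathcal X_R$, the regret bound and (8) give
$$h(y)\ge\frac1m\sum_t\big(f(y_t)-f(x)-\langle v_j,y_t-x\rangle\big)-2\sigma R-b\ge-3b.$$
Now let $y\in\mathcal X$ have $\|y-x\|=sR$ with $s>1$. The function $h$ is affine, and $h(x)\le b$ by (7). Therefore
$$h(y)=s\,h\big(x+(y-x)/s\big)-(s-1)h(x)\ge-4bs=-4\rho\|y-x\|.$$
The two cases together give
$$\min_{y\in\mathcal X}\ \max_{\|\xi\|\le4\rho}\{h(y)-\langle\xi,y-x\rangle\}\ge-3b.$$
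The minimax theorem provides the vector $\xi_j$ required in step 2.

If $\omega_f(x;9\rho)\le LD$, it follows that $B\le4\max\{2\omega_f(x;9\rho),\tau\}$. Otherwise $B\le4LD\le4\omega_f(x;9\rho)$. ∎

### B.3 Proof of Corollary 1

We restate the epoch argument of [ALD21] in terms of $\Omega_f$. Let $x_0\in\mathcal X$ and $R_i=2^{-i}D$. For $0\le i<T$, obtain $x_{i+1}$ by applying Lemma 3 to $\{y\in\mathcal X:\|y-x_i\|\le R_i\}$, using $\lfloor n/(2T)\rfloor$ fresh samples and failure probability $\beta/(2T)$. Let $\rho$ be the resulting error coefficient.

Let $i$ be the largest index below $T$ with $\|x_i-x^\star\|\le R_i$. Then $\operatorname{gap}_f(x_{i+1})\le\rho R_i$. Each later epoch $j$ increases $f$ by at most $\rho R_j$, so $\operatorname{gap}_f(x_T)\le2\rho R_i$. If $i<T-1$, then $\|x_{i+1}-x^\star\|>R_i/2$, which implies $\Omega_f(4\rho)\ge\rho R_i$. In either case,
$$\operatorname{gap}_f(x_T)\le2\Omega_f(4\rho)+4\rho\,2^{-T}D.$$

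Verify $\hat x=x_T$ on the remaining samples, with failure probability $\beta/2$. Let $\gamma$ be the larger of $4\rho$ and the verifier's parameter. Theorem 2 or 3, combined with (2), gives $B\le48\Omega_f(\gamma)+20\tau$. Privacy holds because each sample is used by only one private subroutine.

Under Assumption 1, the Lipschitz condition forces $D\le2(\kappa L/\lambda)^{1/(\kappa-1)}\le6r(L)$. Since $\gamma\ge L/\sqrt n$,
$$\Phi(\gamma)\ge\tfrac16LD\,n^{-\frac{\kappa}{2(\kappa-1)}}\ge\tau$$
for the stated $T$. ∎

## C Proofs for Section 5

### C.1 Losses with hidden flat directions

Fix $M\ge16$ and $0<\gamma\le L/4$. Set
$$R=\tfrac12\min\{D/M,\,r(\gamma)\},\qquad p=\frac{8\gamma}{LM}\le\frac18.$$
For a finite list $W$ of unit vectors, define
$$N_W(u)=\max\Big\{\|u\|,\ M\max_{w\in W}\langle u,w\rangle\Big\},\qquad\varphi_W(x)=\max_{\|u\|\le L}\big\{\langle u,x\rangle-R\,(N_W(u)-4\gamma)_+\big\}.$$
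Each $\varphi_W$ is convex and $L$-Lipschitz. The empty list gives
$$\varphi(x):=\varphi_\emptyset(x)=\max\{4\gamma\|x\|,\ 4\gamma R+L(\|x\|-R)\}.$$
We use three properties.

- **(a)** We have $0\le\varphi_W\le\varphi$. For the first inequality take $u=0$, and for the second use $N_W(u)\ge\|u\|$.
- **(b)** If $\langle w,x\rangle\le\|x\|/M$ for all $w\in W$, then $\varphi_W(x)=\varphi(x)$. Indeed, fix a maximizer $u(x)$ for $\varphi(x)$ that is a nonnegative multiple of $x$. It satisfies $N_W(u(x))=\|u(x)\|$, so it is also a maximizer for $\varphi_W(x)$. In particular, it is a subgradient of both functions.
- **(c)** For $w\in W$, we have $\varphi_W(MRw)\le4\gamma R$, because $\langle u,MRw\rangle\le RN_W(u)$.

**Lemma 6.** Let $f_0$ satisfy $f_0(0)=0$ and $f_0\ge\varphi/4$. For a unit vector $v$, let $f_1=(1-p)\,\mathbb E\varphi_W-pL\langle v,\cdot\rangle$, where the random list $W$ always contains $v$. Then:

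1. The function $f_0$ has $(\lambda,\kappa)$-growth, with minimizer $0$.
2. For every $\hat x\in\mathcal X$, we have $\max_{i\in\{0,1\}}\operatorname{gap}_{f_i}(\hat x)\ge\gamma\min\{D/M,r(\gamma)\}$.
3. A ball containing minimizers of both functions has radius at least $\frac18\min\{D,Mr(\gamma)\}$.

*Proof.* If $\|x\|\le r(\gamma)$, then $f_0(x)\ge\gamma\|x\|\ge\lambda\|x\|^\kappa$. Otherwise $\|x\|\ge2R$, and $f_0(x)\ge L\|x\|/8\ge\lambda\|x\|^\kappa$. This proves the first claim.

The point $MRv$ lies in $\mathcal X$, and (c) gives $f_1(MRv)\le-4\gamma R$. By (a), $f_1(x)\ge-8\gamma\|x\|/M$. If $B$ bounds both gaps, then $B\ge\gamma\|\hat x\|$ and $B\ge4\gamma R-\gamma\|\hat x\|/2$. Hence $B\ge2\gamma R$, which is the second claim.

The same two bounds on $f_1$ show that its minimizers have norm at least $MR/2$. This gives the third claim. ∎

### C.2 Proof of Theorem 4

Let $M\ge16$ be such that $k:=d/M^2\ge200+8\log(120n)$. For the $\gamma$ in the theorem, $p\le\sqrt k/(40\varepsilon\sqrt n)$.

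Let $W$ be a list of $K=\lfloor e^{k/2}/4\rfloor$ independent uniform unit vectors. Let $W^v$ be this list with a uniformly chosen entry replaced by $v$. We define two distributions for each unit vector $v$. Under both, a user holds the linear loss $-L\langle v,\cdot\rangle$ with probability $p$. Otherwise the user holds $\varphi_W$ under $P_{0,v}$ and $\varphi_{W^v}$ under $P_{1,v}$, with an independent list for each user.

*Growth under the null.* For fixed $x$, the spherical cap bound gives $\Pr(\langle w,x\rangle>\|x\|/M)\le e^{-k/2}$ for a uniform $w$. By (a), (b) and a union bound, $\mathbb E\varphi_W\ge\frac34\varphi$. Also $pL\|x\|\le\varphi(x)/8$. The population loss of $P_{0,v}$ is therefore at least $\varphi/4$, and Lemma 6 applies to the pair $(P_{0,v},P_{1,v})$.

*Transcript densities.* Let $\mathsf M_{0,v}$ and $\mathsf M_{1,v}$ be the two transcript laws. Let $\mathsf M_*$ be the law when every user holds an independent $\varphi_W$. Take densities relative to $\mathsf M_*$, normalized so that $\mathbb E_Wq_i(\pi;\varphi_W)=1$. Local privacy then gives $|q_i-1|\le e^\varepsilon-1\le\sqrt3\,\varepsilon$. Put
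$$t_i(\pi,v)=q_i(\pi;-L\langle v,\cdot\rangle)-1,\qquad \eta_i(\pi,v)=\mathbb E\,q_i(\pi;\varphi_{W^v})-1.$$
Because the users' samples are independent,
$$\frac{d\mathsf M_{0,v}}{d\mathsf M_*}=\prod_i(1+pt_i),\qquad\frac{d\mathsf M_{1,v}}{d\mathsf M_*}=\prod_i\big(1+pt_i+(1-p)\eta_i\big).\tag{9}$$

*The transcript reveals little about $v$.* Deleting factor $i$ from the first product gives a probability law $\mathsf M^{(i)}$, namely the law when user $i$ always holds some $\varphi_W$. Bounding KL divergence by $\chi^2$ divergence,
$$D_{\rm kl}(\mathsf M_{0,v}\|\mathsf M_*)=\sum_iD_{\rm kl}(\mathsf M_{0,v}\|\mathsf M^{(i)})\le\sum_i\mathbb E_{\mathsf M^{(i)}}(pt_i)^2\le3n\varepsilon^2p^2\le\frac{3k}{1600}.\tag{10}$$

*Each transcript is sensitive to few planted directions.* Fix $\pi$ and $i$, and let $h_j(w)=\mathbb E[q_i(\pi;\varphi_W)\mid w_j=w]-1$. The variables $h_j(w_j)$ are projections of $q_i-1$ onto mutually orthogonal subspaces, so $\sum_j\mathbb Eh_j^2\le3$. Since $\eta_i(\pi,v)=\frac1K\sum_jh_j(v)$, Jensen's inequality gives $\mathbb E_v\eta_i^2\le3/K$ for uniform $v$.

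Let $E=\{(v,\pi):\sum_i|\eta_i|>1/20\}$. If $v$ is uniform and independent of $\pi\sim\mathsf M_*$, Markov's inequality gives $\Pr(E)\le40n/\sqrt K\le e^{-k/8}$.

*Combining the two bounds.* For $j\in\{0,1\}$, let $\mathbb P_j$ be the joint law of a uniform $v$ and $\pi\sim\mathsf M_{j,v}$. Any two laws satisfy $\mathbb P(E)\log(1/\mathbb Q(E))\le D_{\rm kl}(\mathbb P\|\mathbb Q)+\log2$. With (10), this yields
$$\mathbb P_0(E)\le\frac{3k/1600+\log2}{k/8}\le\frac1{20}.$$
Since $1+pt_i\ge1-p$, equation (9) shows that outside $E$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}\ge\prod_i(1-|\eta_i|)\ge\frac{19}{20}.$$
Hence $\|\mathbb P_0-\mathbb P_1\|_{\rm TV}\le1/10$.

By honesty, under $\mathbb P_0$ the output is valid for both $P_{0,v}$ and $P_{1,v}$ with probability at least $1-2\beta-1/10\ge3/4$. The same then holds under $P_{0,v}$ for some fixed $v$. Lemma 6 with $M=16$ gives the bound on $B$. Taking the largest admissible $M$, which is of order $\sqrt{d/\log(2n)}$, gives the bound on the radius. ∎

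### C.3 Proof of Theorem 5

Let $p=\lceil1/\varepsilon\rceil/n$ in the empirical case and $p=1/(20n\varepsilon)$ in the population case. Apply Section C.1 with $\gamma=pLM/8$. This is at most $L/4$, because $p\le2/(n\varepsilon)$ and $M\le\sqrt d\le n\varepsilon$.

For a unit vector $v$, consider three inputs.

1. All samples equal $\varphi$, with subgradient oracle $u(x)$.
2. All samples equal $\varphi_{\{v\}}$, with the oracle returning $u(x)$ whenever (b) applies.
3. Input 2, with some samples replaced by $-L\langle v,\cdot\rangle$. We replace exactly $pn$ samples in the empirical case, and each sample independently with probability $p$ in the population case.

The objectives of inputs 1 and 3 form a pair $(f_0,f_1)$ as in Lemma 6. Let $E_v$ be the event that $B<\operatorname{gap}_{f_1}(\hat x)$. By honesty, it has probability at most $\beta$ on input 3.

On input 2, it has probability at most $8\beta+1/10$. In the empirical case this follows from (3). In the population case, each replaced sample changes the output law by at most $\varepsilon+\delta$ in total variation, and $np(\varepsilon+\delta)\le1/10$.

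Now draw $v$ uniformly, and run the algorithm on inputs 1 and 2 with the same randomness. By (b), the runs coincide unless some query $x$ made on input 1 has $\langle v,x\rangle>\|x\|/M$. Those queries are independent of $v$, so this happens with probability at most $Qe^{-d/(2M^2)}=1/10$.

Thus, on input 1, the output is valid for both $f_0$ and $f_1$ with probability at least $1-9\beta-1/5\ge2/3$. On that event, Lemma 6 gives $B\ge\min\{pLD/8,\ \gamma\,r(\gamma)\}$. Substituting $p\ge1/(20n\varepsilon)$ completes the proof. ∎
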